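# Sharp Bounds on Residual Risk with Connections to Polynomial Surrogates, Concentration, and Moment Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of the risk in a random output can be removed by polynomials in the input. Suppose that the input is $m$-dimensional and strongly log-concave with unit scale, and that the output is a 1-Lipschitz function of it. For every $k\ge2$, we construct an unbiased polynomial surrogate of degree at most $k$ whose residual exceeds $C\ell/\sqrt{k+\ell}$, $\ell=\min\{m,1+s\}$, with probability at most $e^{-s}$, for all $s\ge0$. For Gaussian inputs, this one construction is worst-case optimal for every law-invariant, monotonic, positively homogeneous, regular measure of risk, up to a factor that depends only on the risk of a fair coin. For superquantile/CVaR risk at levels $\alpha\ge1/2$, we obtain the order of the worst-case residual risk jointly in degree, dimension, and level. Least squares can be exponentially worse in $\log(1/(1-\alpha))$. The dimension-free part of the upper bound extends to bounded functions of independent inputs under an Efron–Stein condition. Duality yields a transport-entropy inequality under moment matching, which is of optimal order in the Gaussian case for entropy budgets of at least one.

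**Keywords:** residual risk, surrogate estimation, polynomial chaos, concentration of measure, moment matching, distributional robustness

## 1 Introduction

Rockafellar and Royset [20] introduced the residual risk $\mathcal R(Y|X)$, the risk that remains in a loss $Y$ after the best affine hedge in an auxiliary random vector $X$. They showed that
$$E[Y]\le \mathcal R(Y|X)\le \mathcal R(Y)$$
and, for finite positively homogeneous $\mathcal R$, gave the gap $\mathcal R(Y|X)-E[Y]$ two interpretations. It is the margin that they add to the best unbiased surrogate of $Y$ to make it conservative. It is also the premium charged by a distributionally robust model whose alternative distributions must reproduce the mean of $X$.

Their theory leaves open how large the gap is. The principal case is an output $Y=g(V)$ of a system with $m$ random inputs, with $X$ listing the monomials in $V$ of degree at most $k$. Surrogates are then polynomial chaos models, which are used for risk estimation in [14, 17], and the robust model matches $k$ moments. How large must $k$ be before the gap is small? How does the answer depend on $m$ and on the degree of risk aversion? Does tuning to risk gain anything substantial over least squares?

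We answer these questions for Lipschitz outputs. The answer is expressed through the function and the random variable
$$\zeta_k(\ell):=\frac{\ell}{\sqrt{k+\ell}},\qquad Z_{m,k}:=\zeta_k\big(\min\{m,1+T\}\big),\tag{1}$$
where $T$ is standard exponential. Let $V$ be standard Gaussian and $k\ge2$. Let $\mathcal R$ be law-invariant, monotonic, positively homogeneous, and regular. Theorem 4.3 states that
$$c\,\kappa\,\mathcal R(Z_{m,k})\ \le\ \sup_{g\ 1\text{-Lipschitz}}\Big\{\mathcal R(g(V)|X)-E[g(V)]\Big\}\ \le\ C\,\mathcal R(Z_{m,k}).$$
Here $c$ and $C$ are universal, and $\kappa\in(0,1]$ is the risk of a fair $\pm1$ coin. One worst-case output serves for all these measures of risk, and so does one surrogate for each output. The upper bound holds for every strongly log-concave input with unit scale. For superquantile/CVaR risk at level $\alpha\ge 1/2$, we have $\kappa=1$ and the worst-case gap is of order
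$$\frac{\ell}{\sqrt{k+\ell}},\qquad \ell=\min\Big\{m,\ 1+\log\frac1{1-\alpha}\Big\}.$$

The upper bound rests on a concentration inequality. The classical one says that a Lipschitz output rarely exceeds its mean by much. Theorem 3.1 replaces the mean by an explicit unbiased polynomial $f$ of degree at most $k$ and gives, in every dimension,
$$\mathbb P\Big\{g(V)-f(V)>\frac{8(1+s)}{\sqrt{k+1+s}}\Big\}\le e^{-s}\quad\text{for all } s\ge0 .$$
The polynomial is a least-squares fit plus a multiple of a centered square function.

The closest earlier results concern mean-square error. For Gaussian inputs, the Hermite expansion gives the dimension-free root-mean-square error $1/\sqrt{k+1}$. The same rate for strongly log-concave inputs is recent [25]; see also [26], which attributes its announcement to Bizeul and Klartag. Both build on identities of Klartag and Putterman [15], and we use that technique. A mean-square bound yields only $1/\sqrt{(1-\alpha)(k+1)}$ for superquantiles, and we show that for least squares this is nearly attained.

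Two-sided approximation in other $\mathcal L^r$-norms is classical in one dimension [18]. Its dimension-free form is tied by duality to the tail-space problems of Mendel and Naor [11], for which counterexamples have recently been found at the exponents dual to $r>2$ [24]. Our estimates are one-sided, which is all that a monotonic measure of risk requires. Higher-order concentration inequalities [1, 6] also remove low-order terms, but they assume bounds on higher derivatives, whereas we use only the first. On the dual side, our inequality improves the order of the Wasserstein-1 form of Talagrand's inequality [23, 5] when many moments are matched. We refer to [12] for the present state of the risk quadrangle framework.

The contributions are thus a concentration inequality around polynomial surrogates, matching lower bounds for Gaussian inputs, a separation from least squares, and the dual transport inequality. All results concern exact distributions, and we do not study sampling error.

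Section 2 fixes terminology and constructs a path from an output to its mean. Section 3 builds the surrogates. Section 4 establishes their optimality and compares them with least squares. Section 5 treats duality. An appendix evaluates the bounds for specific measures of risk.

## 2 Preliminaries and Smoothing Paths

We work in $\mathcal L^2$ over an atomless probability space that carries all the auxiliary variables below. The letters $c$ and $C$ denote positive universal constants that may change from line to line. We write $|\cdot|$ for the Euclidean norm, $W_\pm=\max\{\pm W,0\}$, and $N$ for a standard Gaussian vector independent of $V$. The function $\zeta_k$ is increasing and concave with $\zeta_k(0)=0$, so $\zeta_k(a\ell)\le a\zeta_k(\ell)$ for $a\ge1$. We allow $m=\infty$ in (1).

As in [20], a measure of risk $\mathcal R:\mathcal L^2\to(-\infty,\infty]$ is *regular* if it is closed and convex, returns the value of any constant, and satisfies $\mathcal R(W)>E[W]$ for nonconstant $W$. We denote quantiles by $G_W(\beta)$ and superquantiles by
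$$\bar G_W(\alpha)=\frac1{1-\alpha}\int_\alpha^1G_W(\beta)\,d\beta,\qquad\alpha\in[0,1).$$
If a regular $\mathcal R$ is law-invariant, monotonic, and positively homogeneous, then it has the Kusuoka representation [16]
$$\mathcal R(W)=\sup_{Q\in\mathcal Q}\int_0^1G_Q(\beta)G_W(\beta)\,d\beta,\tag{2}$$
where every $Q$ in the risk envelope $\mathcal Q$ satisfies $Q\ge0$ and $E[Q]=1$. Each integral in (2) is an average of superquantiles of $W$.

A random vector is *strongly log-concave with scale $\sigma$* if it has a density $e^{-\psi}$ with $\psi-|\cdot|^2/(2\sigma^2)$ convex, possibly extended real-valued. Under such a distribution (see [2]),
$$\operatorname{Var}(w)\le\sigma^2E[|\nabla w|^2],\qquad\text{and}\qquad E\big[e^{\theta(w-E[w])}\big]\le e^{\theta^2\sigma^2/2}\ \text{ if $w$ is 1-Lipschitz.}\tag{3}$$

**2.1 Definition** (settings and model classes) *Let $V=(V_1,\dots,V_m)$ and $Y=g(V)$. We consider two settings.*

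*(A) The vector $V$ is strongly log-concave with scale 1, the function $g:\mathbb R^m\to\mathbb R$ is 1-Lipschitz, and $\mathcal F_k$ consists of the polynomials of total degree at most $k$.*

*(B) The $V_i$ are independent, $g$ is bounded and measurable, and*
$$\sum_{i=1}^mE\big[(Y-Y^{(i)})_+^2\,\big|\,V\big]\le1\quad\text{a.s.},$$
*where the superscript $(i)$ indicates that $V_i$ is replaced by an independent copy. Here $\mathcal F_k$ is the span of the bounded measurable functions of at most $k$ coordinates.*

Setting (B) includes functions with bounded differences $c_i$ such that $\sum c_i^2\le1$. It also includes convex 1-Lipschitz functions of independent inputs in $[0,1]$. In setting (A), we translate so that $E[V]=0$; then $E[|V|^2]\le m$ by (3).

We identify $f\in\mathcal F_k$ with $f(V)$ and let $\Pi_k$ be the orthogonal projection onto the closure of $\mathcal F_k$. In both settings, a product of two elements of $\mathcal F_d$ belongs to $\mathcal F_{2d}$. We set
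$$\mathcal R_k(Y):=E[Y]+\inf\big\{\mathcal R(Y-f)\ \big|\ f\in\mathcal F_k,\ E[f]=E[Y]\big\}.\tag{4}$$
By [20, Theorem 3.4(i)], this equals $\mathcal R(Y|X)$ whenever $1$ and the components of $X$ span $\mathcal F_k$.

The next lemma supplies what we need from the two settings. Its proof includes the decay estimate (7), which is the mechanism behind [25, 26] and is not new. We derive it for completeness.

**2.2 Lemma** (smoothing path) *In either setting, there is a continuous path $t\mapsto Y_t$ from $[0,\infty]$ to $\mathcal L^2$, consisting of functions of $V$ with mean $E[Y]$, such that $Y_0=Y$ and $Y_\infty=E[Y]$. It has a continuous derivative $\dot Y_t$ on $(0,\infty)$ and the following properties.*

*(i) For $s\ge0$ and $t\in[0,\infty)$, $\ \mathbb P\{Y-Y_t>2\sqrt{ts}\}\le e^{-s}$ and $\mathbb P\{Y-E[Y]>2\sqrt s\}\le e^{-s}$.*

*(ii) For every integer $d\ge0$,*
$$\int_0^\infty e^{(d+1)t}\|(I-\Pi_d)\dot Y_t\|_2^2\,dt\le1\qquad\text{and}\qquad\|(I-\Pi_d)Y_t\|_2^2\le\frac{e^{-(d+1)t}}{d+1}.$$

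*(iii) For each $d$, the path $\Pi_dY_t$ lies in a finite-dimensional subspace of $\mathcal F_d$.*

**Proof.** The second inequality in (ii) follows from the first by integrating $(I-\Pi_d)\dot Y$ over $(t,\infty)$ and applying the Cauchy–Schwarz inequality.

*Setting (A).* For $\tau>0$, let $\rho=e^{-\tau}$, $\sigma^2=1-\rho^2$, and $U_\tau=\rho V+\sigma N$, with density $e^{-\psi_\tau}$. For $u$ of polynomial growth, let $u_\tau(y)=E[u(V)|U_\tau=y]$. Given $U_\tau=y$, the vector $V$ is strongly log-concave with scale $\sigma$, because $1+\rho^2/\sigma^2=1/\sigma^2$. Differentiation gives
$$\nabla u_\tau=\frac{\rho}{\sigma^2}\operatorname{Cov}(u(V),V\,|\,U_\tau=y),\qquad\nabla^2\psi_\tau=\frac I{\sigma^2}-\frac{\rho^2}{\sigma^4}\operatorname{Cov}(V\,|\,U_\tau=y).\tag{5}$$
By (3), it follows that $|\nabla g_\tau|\le1$ and $\nabla^2\psi_\tau\succeq I$.

Likewise, the conditional mean of $V$ is Lipschitz in $y$. Hence all conditional moments, and with them all derivatives of $u_\tau$ and $\psi_\tau$, grow at most polynomially in $y$, locally uniformly in $\tau$. Since $U_\tau$ has Gaussian tails, the differentiations and integrations by parts below are justified.

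Define the operators $L=\Delta-\langle\nabla\psi_\tau,\nabla\rangle$, $O=\Delta-\langle y,\nabla\rangle$, and $A=2L-O$. Both $e^{-\psi_\tau}$ and $u_\tau e^{-\psi_\tau}$ solve the forward Ornstein–Uhlenbeck equation, so $\partial_\tau u_\tau=Au_\tau$. For a fixed smooth $w$, we have $\frac d{d\tau}E[w(U_\tau)]=E[Ow]=-E[Aw]$, because $E[Lw]=0$. Here and below, functions of $y$ are evaluated at $U_\tau$.

With $a(\tau)=E[u_\tau^2]$ and $b(\tau)=E[|\nabla u_\tau|^2]$, we therefore obtain $a'=-2b$ and
$$b'=-2E\Big[\|\nabla^2u_\tau\|_{\rm HS}^2+\big\langle(2\nabla^2\psi_\tau-I)\nabla u_\tau,\nabla u_\tau\big\rangle\Big]\le-2E[(Lu_\tau)^2].\tag{6}$$
The inequality uses $\nabla^2\psi_\tau\succeq I$ and Bochner's identity $E[(Lw)^2]=E[\|\nabla^2w\|^2_{\rm HS}+\langle\nabla^2\psi_\tau\nabla w,\nabla w\rangle]$. Since $b=-E[u_\tau Lu_\tau]$, we find that $aa''\ge4b^2=(a')^2$. If $u(V)\neq0$, then $a>0$ because Gaussian convolution is injective, and so $\log a$ is convex.

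Suppose now that $\Pi_du=0$. Let $\varepsilon=\rho/\sigma$ and $w_z=\exp(\varepsilon\langle z,V\rangle-\varepsilon^2|V|^2/2)$. Relative to the standard Gaussian measure $\gamma$, the vector $U_\tau/\sigma$ has density $E[w_z]$, which is at least $e^{-\varepsilon^2m/2}$ by Jensen's inequality. With $V'$ an independent copy of $V$,
$$a(\tau)=\int\frac{(E[u(V)w_z])^2}{E[w_z]}\,d\gamma(z)\le e^{\varepsilon^2m/2}E\big[u(V)u(V')e^{\varepsilon^2\langle V,V'\rangle}\big].$$
For small $\varepsilon$, the last expectation is a convergent power series in $\varepsilon^2$ whose terms of order at most $d$ vanish. Thus the convex function $\log a(\tau)+2(d+1)\tau$ is bounded above as $\tau\to\infty$, and is therefore nonincreasing. Since $a\le\|u(V)\|_2^2$, we conclude that
$$\|u_\tau(U_\tau)\|_2\le e^{-(d+1)\tau}\|u(V)\|_2\quad\text{when }\Pi_du=0.\tag{7}$$

We define $Y_t=E[g_\tau(U_\tau)|V]$ with $t=2\tau$. Then $\|Y-Y_t\|_2\le\sigma$ by (3), and $Y_t\to E[Y]$ as $t\to\infty$ by (7) with $d=0$. Since $O+A=2L$, we have $\dot Y_t=E[Lg_\tau(U_\tau)|V]$. Applying (7) to $u(V)=(I-\Pi_d)\dot Y_t$ gives
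$$\|u(V)\|_2^2=E[u_\tau Lg_\tau]\le e^{-(d+1)t/2}\|u(V)\|_2\|Lg_\tau\|_2 .$$
The integral in (ii) is thus at most $2\int_0^\infty E[(Lg_\tau)^2]d\tau$. This is at most 1 by (6) and $|\nabla g_\tau|\le1$.

By (3) conditionally on $U_\tau$ and Jensen's inequality conditionally on $V$, we have $E[e^{\theta(Y-Y_t)}]\le e^{\theta^2\sigma^2/2}$, where $\sigma^2\le t$. This bound and (3) for $Y$ itself yield (i). Part (iii) is clear.

*Setting (B).* Let $E_i$ integrate out $V_i$, let $P_t=\prod_i(e^{-t}I+(1-e^{-t})E_i)$, and set $Y_t=P_tY$. In terms of the orthogonal decomposition $Y=\sum_{j=0}^mY^{[j]}$ by order of interaction [10], whose terms are bounded, we have $Y_t=\sum_je^{-jt}Y^{[j]}$. This gives (iii). The integral in (ii) equals
$$\sum_{j>d}\frac{j^2}{2j-d-1}\|Y^{[j]}\|_2^2\le\sum_jj\|Y^{[j]}\|_2^2=\sum_iE[(Y-Y^{(i)})_+^2]\le1 .$$

The second inequality in (i) is the exponential Efron–Stein inequality of [7]. For the first, let $\theta>0$, let $Q$ be the probability density proportional to $e^{\theta(Y-Y_t)}$, and put $Q_r=P_rQ$ and $H(r)=E[Q_r\log Q_r]\ge0$. The Dirichlet form of $P_t$ is
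$$\mathcal B(W,W')=\sum_iE\big[(W-W^{(i)})_+(W'-W'^{(i)})\big].$$
The Cauchy–Schwarz inequality and the bound $(x-y)^2/x\le(x-y)(\log x-\log y)$ for $x\ge y>0$ give
$$\mathcal B(Y,Q_r)\le\Big(E\Big[Q_r\sum_i(Y-Y^{(i)})_+^2\Big]\Big)^{1/2}\mathcal B(Q_r,\log Q_r)^{1/2}\le\sqrt{-H'(r)} .$$
Hence $E[Q(Y-Y_t)]=\int_0^t\mathcal B(Y,Q_r)dr\le\sqrt{tH(0)}$, and
$$\log E\big[e^{\theta(Y-Y_t)}\big]=\theta E[Q(Y-Y_t)]-H(0)\le\theta^2t/4 .$$
Markov's inequality completes the proof. $\square$

## 3 Surrogate Estimation

The projection $\Pi_dY_t$ is a good surrogate at the probability level $e^{-(d+1)t}$. Different levels call for different values of $t$, however, and a general measure of risk involves all levels. We therefore seek one element of $\mathcal F_{2d}$ that nearly dominates the whole projected path.

### 3.1 Dimension-Free Risk Tuning

Let $d=\lfloor k/2\rfloor$ and $\lambda=d+1$. We define
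$$\Gamma:=\int_0^\infty e^t(\Pi_d\dot Y_t)^2\,dt,\qquad f:=\Pi_dY+\frac{\Gamma-E[\Gamma]}{\sqrt\lambda}.\tag{8}$$
The quantity $\Gamma$ is a truncated square function of Littlewood–Paley–Stein type [21]. Since $E[\dot Y_t]=0$, Lemma 2.2(ii) with $d=0$ gives $E[\Gamma]\le1$. By Lemma 2.2(iii), $\Gamma$ is a finite combination of products of two elements of $\mathcal F_d$. Consequently, $f\in\mathcal F_k$ and $E[f]=E[Y]$.

**3.1 Theorem** (concentration around a surrogate) *In setting (A) or (B), and for every $k\ge1$, the surrogate (8) satisfies*
$$\mathbb P\big\{Y-f>8\,\zeta_k(1+s)\big\}\le e^{-s}\quad\text{for all }s\ge0 .$$

**Proof.** For $t\in[0,\infty]$, the Cauchy–Schwarz inequality gives, pointwise,
$$\Pi_dY_t-\Pi_dY\le\sqrt{(1-e^{-t})\Gamma}\le\frac\Gamma{\sqrt\lambda}+\frac{\sqrt\lambda}4(1-e^{-t}).$$
Therefore
$$f\ \ge\ \Pi_dY_t-\frac{\sqrt\lambda}4(1-e^{-t})-\frac1{\sqrt\lambda}\qquad\text{for all }t\in[0,\infty].\tag{9}$$

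Let $\ell=1+s$, and suppose first that $\ell\le k$. We take $s'=s+\log2$ and $t=s'/\lambda$. By Lemma 2.2 and Chebyshev's inequality, each of the events
$$\{Y-Y_t>2s'/\sqrt\lambda\}\quad\text{and}\quad\{Y_t-\Pi_dY_t>1/\sqrt\lambda\}$$
has probability at most $e^{-s}/2$. Outside their union, (9) gives
$$Y-f\le\frac{2+9s'/4}{\sqrt\lambda}\le\frac{4\ell}{\sqrt\lambda}\le8\zeta_k(\ell),$$
because $k+\ell\le2k\le4\lambda$.

If $\ell>k$, then $\lambda\le\ell$ and we take $t=\infty$. With probability at least $1-e^{-s}$,
$$Y-f\le2\sqrt s+\sqrt\lambda/4+1\le4\sqrt\ell\le8\zeta_k(\ell).\qquad\square$$

**Example 1: Corrected polynomial chaos.** For standard Gaussian $V$, we have $Y_t=\sum_je^{-jt}Y^{[j]}$, where $Y^{[j]}$ is the Hermite component of degree $j$. In this case, and also in setting (B),
$$\Pi_dY=\sum_{j=0}^dY^{[j]},\qquad\Gamma=\sum_{i,j=1}^d\frac{ij}{i+j-1}\,Y^{[i]}Y^{[j]} .$$
The surrogate is thus an explicit quadratic function of the least-squares coefficients.

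### 3.2 The Effect of Dimension

In setting (A), the residual can also be capped at a level determined by $m$. The argument combines band-limited smoothing with Taylor expansion, as in [9]. To keep the bound of Theorem 3.1 at the same time, we need a kernel that is close to the standard Gaussian density $\varphi$.

**3.2 Lemma** *There is a probability density $K$ on $\mathbb R^m$ whose Fourier transform vanishes outside the ball of radius $4\sqrt m$ and which satisfies $\int|x|\,|K(x)-\varphi(x)|\,dx\le5$.*

**Proof.** Let $a$ be the square root of the density of $N/2$. Its unitary Fourier transform is $\hat a=\sqrt\varphi$, so $\|\nabla a\|=\sqrt m$, with norms taken in $L^2(dx)$. Let $\chi(\xi)=\min\{1,(2-|\xi|/\sqrt m)_+\}$ and $b=\chi a/\|\chi a\|$. By Chebyshev's inequality,
$$\|(1-\chi)a\|^2\le\mathbb P\{|N|^2>4m\}\le1/(4m).$$
Thus $\|b-a\|\le1/\sqrt m$ and $\|\nabla b\|\le4\sqrt m$. The density $K=\hat b^{\,2}$ has the required Fourier support. By the Cauchy–Schwarz inequality and Plancherel's theorem, the integral is at most $\|b-a\|(\|\nabla b\|+\|\nabla a\|)\le5$. $\square$

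**3.3 Theorem** (surrogate in finite dimension) *In setting (A), and for every $k\ge2$, there is an $\tilde f\in\mathcal F_k$ with $E[\tilde f]=E[Y]$ such that $g-\tilde f\le C\zeta_k(m)$ everywhere on $\mathbb R^m$ and*
$$\mathbb P\big\{Y-\tilde f>C\,\zeta_k(\min\{m,1+s\})\big\}\le e^{-s}\quad\text{for all }s\ge0 .$$

**Proof.** Let $S(v)=(|v|^2-E[|V|^2])/(2\sqrt m)$. Then $E[S]=0$, $E[S^2]\le1$ by (3), and
$$g(v)-E[Y]\le|v|+\sqrt m\le2\sqrt m+S(v).\tag{10}$$
If $k\in\{2,3\}$, we take $\tilde f=E[Y]+S$. We have
$$-S\le\big((E[|V|^2])^{1/2}-|V|\big)_+\le1+\big(E[|V|]-|V|\big)_+ .$$
Both claims then follow from (3) and (10), since $\zeta_k(\ell)\ge\sqrt\ell/2$ for $\ell\ge1$.

Let $k\ge4$ and let $f$ be given by (8). Inequality (9) is an inequality between polynomials that holds at every point of $\mathbb R^m$. It suffices to find $J\in\mathcal F_k$ such that
$$J\ge0,\qquad E[J]\le C/\sqrt d,\qquad g-f-J\le C\zeta_k(m)\ \text{ on }\mathbb R^m.\tag{11}$$
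Indeed, $\tilde f=f+J-E[J]$ then satisfies the uniform bound. It also satisfies $Y-\tilde f\le Y-f+C\zeta_k(1)$, so Theorem 3.1 supplies the rest.

*Case $m>d$.* We take $J=S^2/\sqrt m$, so that $S\le J+\sqrt m/4$. By (9) with $t=\infty$, we have $f\ge E[Y]-\sqrt m/4-1$. Since $\zeta_k(m)\ge\sqrt{m/3}$, (10) gives (11).

*Case $m\le d$.* Let $r$ be the even member of $\{d,d+1\}$. By (3), $(E[|V|^{2r}])^{1/(2r)}\le C_0\sqrt r$ for a universal $C_0$. Set $\omega=\sqrt d/(eC_0)$, $\sigma=4\sqrt m/\omega$, and $U=V+\sigma N$.

Let $M(y)=E[Y|U=y]$. Given $U$, the vector $V$ is strongly log-concave with scale $\sigma$. Hence $\|M(U)-Y\|_2\le\sigma$, and, as in (5), $M$ is 1-Lipschitz. The function
$$w=\max\{M,\ g-\sigma\sqrt m\}$$
is then 1-Lipschitz, and $|w(U)-Y|\le|M(U)-Y|+\sigma(|N|-\sqrt m)_+$. Thus $\|w(U)-Y\|_2\le2\sigma$.

Define $F(v)=\int w(v+\sigma x)K(x)dx$. By Lemma 3.2, $|F(v)-E[w(v+\sigma N)]|\le5\sigma$. It follows that
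$$F\ge g-7\sigma\sqrt m\ \text{ on }\mathbb R^m,\qquad\|F(V)-Y\|_2\le7\sigma .$$
The gradient of $F$ is bounded by 1 and has Fourier support in the ball of radius $\omega$. By Bernstein's inequality [4], the derivatives of $F$ of order $r$ in any unit direction are bounded by $\omega^{r-1}$. The Taylor polynomial $q$ of $F$ at 0 of degree $r-1\le d$ therefore satisfies
$$|F(v)-q(v)|\le B(v):=\frac{\omega^{r-1}|v|^r}{r!},\qquad\|B\|_2\le\frac1\omega\Big(\frac{eC_0\omega}{\sqrt r}\Big)^r\le\frac1\omega .$$
Together with $\|Y-\Pi_dY\|_2\le1/\sqrt\lambda$, these estimates give $\|q-\Pi_dY\|_2^2\le Cm/d$.

With $\delta=m/\sqrt d$, we take
$$J=(q-\Pi_dY)^2/\delta+B .$$
This is a nonnegative polynomial of degree at most $2d$ with $E[J]\le C/\sqrt d$. Moreover,
$$g-\Pi_dY\le7\sigma\sqrt m+B+(q-\Pi_dY)\le C\delta+J .$$
Since $f\ge\Pi_dY-1/\sqrt\lambda$ and $\delta\le C\zeta_k(m)$, we obtain (11). $\square$

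These theorems control underestimation, and the surrogates may overshoot substantially on rare events. When a single level $\alpha$ is of interest, a two-sided estimate is available.

**Example 2: Estimating a superquantile.** In setting (A), let $s=\log(1/(1-\alpha))$ and $h=\Pi_kY_t$ with $t=s/(k+1)$. The path is linear in $g$, so Lemma 2.2(i) applies to both signs. It bounds the $\alpha$-superquantiles of $\pm(Y-Y_t)$ by $2\sqrt{t(1+s)}$. Those of $\pm(Y_t-h)$ are at most $e^{s/2}\|Y_t-h\|_2\le1/\sqrt{k+1}$. Subadditivity yields
$$|\bar G_Y(\alpha)-\bar G_h(\alpha)|\le\frac{3(1+s)}{\sqrt{k+1}}.$$

## 4 Worst-Case Residual Risk

We next show that for Gaussian inputs the preceding bounds have the right order at all levels simultaneously.

### 4.1 Losses Hidden from Polynomials

We place losses near a lattice whose dual has no short vectors, so that polynomials of low degree can hardly distinguish the region of loss from the whole space. The use of Poisson summation follows [3]. Linear codes play a similar role on the discrete cube in [13].

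**4.1 Lemma** *Let $n,k\ge1$, let $N$ be standard Gaussian in $\mathbb R^n$, and let $r_n=\zeta_k(n)/(200e)$. There are a 1-Lipschitz function $y_n\ge0$ and a Borel set $A_n\subset\mathbb R^n$ such that*

*(i) $y_n\ge r_n/2$ on $A_n$, $\ \mathbb P\{N\in A_n\}\ge80^{-n}$, and $E[y_n(N)]\le2r_n20^{-n}$;*

*(ii) $|E[p(N)\,|\,N\in A_n]|\le E[|p(N)|]/50$ for every polynomial $p$ of degree at most $k$ with $E[p(N)]=0$.*

**Proof.** Let $\omega=10\sqrt{k+n}$, and let $v_n\le(2\pi e/n)^{n/2}$ be the volume of the unit ball. By the Minkowski–Hlawka theorem [8], there is a lattice $\Lambda^*$ with determinant at most $v_n\omega^n$ whose nonzero vectors have length at least $\omega$. (For $n=1$, take $\omega\mathbb Z$.) Let
$$\Lambda=\{z\mid\langle z,\xi\rangle\in2\pi\mathbb Z\text{ for all }\xi\in\Lambda^*\},$$
so that $\det\Lambda\ge(2\pi)^n/(v_n\omega^n)$.

Let $A$ be a $\Lambda$-periodic Borel set that occupies a fraction $\theta$ of each cell, and let $p$ have degree at most $k$. Poisson summation for $p\varphi$, followed by integration over the part of $A$ in one cell, gives
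$$\big|E[p\,1_A]-\theta E[p]\big|\le\theta\sum_{\xi\in\Lambda^*\setminus\{0\}}\big|E[p(N)e^{i\langle\xi,N\rangle}]\big| .$$
The Hermite component of degree $j$ of $e^{i\langle\xi,N\rangle}$ has squared norm $e^{-|\xi|^2}|\xi|^{2j}/j!$. The sum of these over $j\le k$ is at most $2^ke^{-|\xi|^2/2}$. Hypercontractivity [2] gives $\|p\|_4\le3^{k/2}\|p\|_2$, and hence $\|p\|_2\le3^k\|p\|_1$ by Hölder's inequality. Each term on the right is thus at most $5^ke^{-|\xi|^2/4}\|p\|_1$.

By comparing volumes, at most $(2j+3)^n\le5^{jn}$ points of $\Lambda^*$ satisfy $j\omega\le|\xi|<(j+1)\omega$ for $j\ge1$. Consequently,
$$\big|E[p\,1_A]-\theta E[p]\big|\le\theta\|p\|_1\sum_{j\ge1}(5e^{-25})^{j(k+n)}\le\frac{\theta\|p\|_1}{100}.\tag{12}$$

Let $\theta(a)$ be the fraction occupied by $\{x\mid\operatorname{dist}(x,\Lambda)\le a\}$. This is the fraction of the Voronoi cell of 0 that lies within distance $a$ of 0. It is continuous in $a$, and
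$$\theta(a)\le\frac{v_na^n}{\det\Lambda}\le\Big(\frac{ea\omega}n\Big)^n,\qquad\theta(a/2)\ge2^{-n}\theta(a),$$
the latter by convexity of the cell. We choose $a$ with $\theta(a)=20^{-n}$, which forces $a\ge r_n$, and set
$$y_n(x)=r_n\big(1-\operatorname{dist}(x,\Lambda)/a\big)_+,\qquad A_n=\{x\mid\operatorname{dist}(x,\Lambda)\le a/2\}.$$
By (12) with $p=1$, the Gaussian probability of a periodic set lies between $0.99\,\theta$ and $1.01\,\theta$. This proves (i), and another application of (12) proves (ii). $\square$

**4.2 Theorem** (a worst case for all levels) *Let $V$ be standard Gaussian in $\mathbb R^m$ and $k\ge1$. There is a 1-Lipschitz $g$ such that, for every polynomial $f$ of degree at most $k$ with $E[f(V)]=E[g(V)]$, the residual $W=g(V)-f(V)$ satisfies*
$$\bar G_{W_+}(\alpha)\ge c\,\bar G_{Z_{m,k}}(\alpha)\quad\text{for all }\alpha\in[0,1).$$

**Proof.** We select disjoint blocks $V^n$ of coordinates with sizes $n=1,2,4,\dots$, continuing as long as possible. The largest size exceeds $m/4$. Let $Y=g(V)=\max_ny_n(V^n)$. Then $g$ is 1-Lipschitz. Since $r_1\le r_n\le nr_1$,
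$$0\le E[Y]\le2r_1\sum_{n\ge1}n20^{-n}\le r_1/8 .$$

The polynomial $p=f-E[Y]$ has mean zero, and
$$\|p\|_1\le\|W\|_1+\|Y-E[Y]\|_1\le2E[W_+]+r_1/4 .$$
Its conditional expectation given $V^n$ is a polynomial of degree at most $k$ with no larger $\mathcal L^1$-norm. Lemma 4.1 therefore gives
$$E[W\,|\,V^n\in A_n]\ge\frac{r_n}2-\frac{r_1}8-\frac{\|p\|_1}{50}\ge\frac{r_n}3-E[W_+].$$
An $\alpha$-superquantile dominates the mean, and it dominates the conditional mean on any event of probability at least $1-\alpha$. Hence, for every block size $n$,
$$\bar G_{W_+}(\alpha)\ge r_n/6\quad\text{when }1-\alpha\le80^{-n}.\tag{13}$$

Let $s=\log(1/(1-\alpha))$. The lack of memory of $T$ and Jensen's inequality give
$$\bar G_{Z_{m,k}}(\alpha)=E\big[\zeta_k(\min\{m,1+s+T\})\big]\le\zeta_k(\min\{m,2+s\}).\tag{14}$$
If $s\ge\log80$, the largest block size with $n\log80\le s$ is at least $\min\{m,2+s\}/14$, and (13) proves the claim. If $s<\log80$, the right-hand side of (14) is at most $7\zeta_k(1)$, while
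$$\bar G_{W_+}(\alpha)\ge E[W_+]\ge\tfrac1{80}\bar G_{W_+}(79/80)\ge r_1/480 .\qquad\square$$

### 4.2 The Order of Residual Risk

The upper and lower bounds combine into the main result.

**4.3 Theorem** (worst-case residual risk) *Suppose that $\mathcal R$ is a law-invariant, monotonic, regular measure of risk.*

*(i) In setting (A) or (B) with $k\ge1$, $\ \mathcal R_k(Y)-E[Y]\le\mathcal R(8Z_{\infty,k})$.*

*(ii) In setting (A) with $k\ge2$, $\ \mathcal R_k(Y)-E[Y]\le\mathcal R(CZ_{m,k})$.*

*(iii) Suppose in addition that $\mathcal R$ is positively homogeneous, $V$ is standard Gaussian in $\mathbb R^m$, and $k\ge2$. Let $\kappa\in(0,1]$ be the risk of a random variable equal to $\pm1$ with equal probabilities. Then, in setting (A),*
$$c\,\kappa\,\mathcal R(Z_{m,k})\le\sup_{g\ 1\text{-Lipschitz}}\big\{\mathcal R_k(g(V))-E[g(V)]\big\}\le C\,\mathcal R(Z_{m,k}).$$

*Neither the surrogates that give the upper bounds nor the function that gives the lower bound depends on $\mathcal R$.*

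**Proof.** Theorems 3.1 and 3.3 say that the quantiles of $Y-f$ and $Y-\tilde f$ are bounded by those of $8Z_{\infty,k}$ and $CZ_{m,k}$, respectively. Law invariance, monotonicity, and (4) yield (i), (ii), and the upper bound in (iii).

Regularity gives $\kappa>0$ and monotonicity gives $\kappa\le1$. Let $W$ be any residual in Theorem 4.2, so that $E[W]=0$. By that theorem and (2), $\mathcal R(W_+)\ge c\mathcal R(Z_{m,k})$. It remains to compare $\mathcal R(W_+)$ with $\mathcal R(W)$.

We have $G_{W_+}=G_W+(G_W)_-$. The last term is nonincreasing, whereas each $G_Q$ in (2) is nondecreasing with integral 1. Chebyshev's integral inequality gives
$$\mathcal R(W_+)\le\mathcal R(W)+E[W_-]=\mathcal R(W)+E[W_+].$$
The same inequality, applied on each half of $(0,1)$, shows that the integrals in (2) do not increase when $G_W$ is replaced by its averages over the two halves. These averages are $\mp\bar G_W(1/2)$, so $\mathcal R(W)\ge\kappa\bar G_W(1/2)$.

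Finally, $\beta\mapsto\int_\beta^1G_W$ is concave, vanishes at 0 and 1, and has maximum $E[W_+]$. Its value at $1/2$ is therefore at least $E[W_+]/2$, that is, $\bar G_W(1/2)\ge E[W_+]$. We conclude that
$$\mathcal R(W_+)\le(1+1/\kappa)\mathcal R(W)\le2\mathcal R(W)/\kappa .$$
Taking the infimum in (4) completes the proof. $\square$

### 4.3 Comparison with Least Squares

In setting (A), Lemma 2.2(ii) and the Cauchy–Schwarz inequality bound the $\alpha$-superquantile of the least-squares residual $Y-\Pi_kY$ by $1/\sqrt{(1-\alpha)(k+1)}$. This is nearly attained, already for one Gaussian input. The phenomenon is related to Pollard's observation [19] that Hermite expansions can diverge in $\mathcal L^r$ for $r\ne2$.

**4.4 Proposition** (risk in least-squares residuals) *Let $V$ be a scalar standard Gaussian variable, and let $W_k=(I-\Pi_k)\sin(\sqrt kV)/\sqrt k$. For every fixed $\alpha$ sufficiently close to 1,*
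$$\liminf_{k\to\infty}\sqrt k\,\bar G_{W_k}(\alpha)\ge\frac{c}{\sqrt{1-\alpha}\ \log^{3/4}(1/(1-\alpha))}.$$

**Proof.** Let $\omega=\sqrt k$ and let $h_j$ be the orthonormal Hermite polynomials. Then $e^{i\omega x}=\sum_jc_jh_j(x)$ with $c_j=e^{-k/2}(i\omega)^j/\sqrt{j!}$. Set $u=e^{i\omega x}-\sum_{j\le k}c_jh_j$. The numbers $c_jh_j(0)$ are nonnegative and sum to 1, so $u(0)\in[0,1]$. From $h_j'=\sqrt j\,h_{j-1}$ we obtain $u'=i\omega u+i\omega c_kh_k$, and thus
$$e^{-i\omega x}u(x)=u(0)+i\omega c_k\int_0^xe^{-i\omega y}h_k(y)\,dy .$$

Stirling's formula gives $c_k\sim i^k(2\pi k)^{-1/4}$. Uniformly on bounded sets [22, Section 8.22],
$$h_k(y)=\Big(\frac2{\pi k}\Big)^{1/4}e^{y^2/4}\big(\cos(\omega y-k\pi/2)+o(1)\big).$$
Since $i^ke^{-i\omega y}\cos(\omega y-k\pi/2)=\frac12+\frac12(-1)^ke^{-2i\omega y}$, it follows that, uniformly on bounded sets,
$$\operatorname{Im}u(x)=u(0)\sin\omega x+\Psi(x)\cos\omega x+o(1),\qquad\Psi(x):=\frac1{2\sqrt\pi}\int_0^xe^{y^2/4}dy .$$

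Now $\sqrt k\,W_k=\operatorname{Im}u(V)$. Choose $x>0$ with $\mathbb P\{V>x\}=4(1-\alpha)$, and then a finite $x'$ with $\mathbb P\{x\le V\le x'\}>3(1-\alpha)$. For large $k$, the event $\{x\le V\le x',\ \cos\omega V\ge1/2\}$ has probability greater than $1-\alpha$. The lower limit is therefore at least $\Psi(x)/2-1$.

As $\alpha\to1$, we have $\Psi(x)\sim e^{x^2/4}/(\sqrt\pi x)$, $\ e^{-x^2/2}/(\sqrt{2\pi}x)\sim4(1-\alpha)$, and $x^2\sim2\log(1/(1-\alpha))$. These relations give the stated bound. $\square$

For the risk-tuned surrogate (8), the corresponding quantity is at most $8(2+\log(1/(1-\alpha)))$ for every $k$.

## 5 Duality and Robustness

For a finite, positively homogeneous, regular measure of risk, [20, Theorem 6.1] states that
$$\mathcal R(Y|X)=\sup\big\{E[QY]\ \big|\ Q\in\mathcal Q,\ E[QX]=E[X]\big\}.\tag{15}$$
Theorem 4.3 thus measures the radius of the residual risk envelope in the Wasserstein distance $\mathcal W_1(\nu,\mu)=\sup_g\int g\,d(\nu-\mu)$, where $g$ ranges over the 1-Lipschitz functions. Because a single surrogate controls all levels, we can also treat ambiguity described by the relative entropy $H(\nu|\mu)\in[0,\infty]$.

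**5.1 Theorem** (transport and entropy under moment matching) *Let $\mu$ be the distribution of $V$, let $\nu$ be a probability measure, and let $H=H(\nu|\mu)$.*

*(i) In setting (A), suppose that $\nu$ and $\mu$ have the same moments up to degree $k\ge2$. Then*
$$\mathcal W_1(\nu,\mu)\le\min\Big\{\frac{20(1+H)}{\sqrt{k+1+H}},\ \frac{Cm}{\sqrt{k+m}}\Big\},$$
*where the first term is read as $\infty$ if $H=\infty$.*

*(ii) In setting (B), suppose that $H<\infty$ and that $\nu$ and $\mu$ have the same marginals on every set of at most $k\ge1$ coordinates. Then $\int g\,d(\nu-\mu)\le20\,\zeta_k(1+H)$.*

*(iii) Let $\mu$ be standard Gaussian, $k\ge2$, and $H_0\in[1,\infty)$. Then some $\nu$ with $d\nu/d\mu\le e^{H_0}$, and hence with $H\le H_0$, matches the moments of $\mu$ up to degree $k$ and satisfies $\mathcal W_1(\nu,\mu)\ge c\,\zeta_k(\min\{m,1+H_0\})$.*

**Proof.** In (i) and (ii), the two measures agree on $\mathcal F_k$. Hence $\int g\,d(\nu-\mu)=\int(g-f)d\nu$ for every $f\in\mathcal F_k$ with $E[f]=E[Y]$. The second bound in (i) then follows from the uniform bound in Theorem 3.3.

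Suppose that $H<\infty$ and let $f$ be given by (8). Let $\Theta(v)$ be the smallest $s\ge0$ such that $g(v)-f(v)\le8\zeta_k(1+s)$. By Theorem 3.1, $\int e^{\Theta/2}d\mu\le2$. The variational inequality for relative entropy gives $\int\Theta\,d\nu\le2H+2\log2$. By concavity,
$$\int(g-f)\,d\nu\le8\zeta_k(1+2\log2+2H)\le20\,\zeta_k(1+H).$$
This completes (i) and (ii).

For (iii), we take the superquantile risk at level $\alpha=1-e^{-H_0}>1/2$. It has $\kappa=1$ and $\mathcal Q=\{Q\mid0\le Q\le e^{H_0},\ E[Q]=1\}$. Theorem 4.3(iii), the equality in (14), and (15) provide a 1-Lipschitz $g$ and a moment-matching $Q\in\mathcal Q$ with
$$E[Qg(V)]-E[g(V)]\ge c\,\zeta_k(\min\{m,1+H_0\}).$$
The measure with density $E[Q|V=\cdot\,]$ relative to $\mu$ has the required properties. $\square$

Without moment constraints, the classical bound in setting (A) is $\mathcal W_1\le\sqrt{2H}$ [23, 5]. For Gaussian inputs and an entropy budget $1\le H_0\le m$, Theorem 5.1 identifies two regimes. Matching moments up to a degree $k\le H_0$ changes the worst-case distance by no more than a constant factor. Beyond that degree, the distance is of order $H_0/\sqrt k$.

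In optimization, suppose that $g(x,\cdot)$ satisfies (A) for every decision $x$. Theorem 4.3(ii) then holds uniformly in $x$. A minimizer of the moment-matching model of [20, Section 6.2], with moments up to degree $k\ge2$, is therefore within $\mathcal R(CZ_{m,k})$ of optimality for expected cost, and conversely.

## Appendix

We evaluate the bounds for several measures of risk. Let $\ell_\alpha=1+\log(1/(1-\alpha))$.

**Example 3: Superquantiles.** For $\alpha\ge1/2$, we have $\kappa=1$. By (14), $\bar G_{Z_{m,k}}(\alpha)$ lies between $\zeta_k(\min\{m,\ell_\alpha\})$ and twice that number. The second-order superquantile of $Z_{m,k}$ equals $E[\zeta_k(\min\{m,\ell_\alpha+T+T'\})]$, with $T'$ an independent copy of $T$. The same conclusion holds for it with a factor of three.

**Example 4: Upper semideviations.** For $r\in[1,\infty)$, the measure $\mathcal R(W)=E[W]+\|(W-E[W])_+\|_r$ has $\kappa\ge1/2$ and satisfies
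$$\|Z_{m,k}\|_r\le\mathcal R(Z_{m,k})\le2\|Z_{m,k}\|_r .$$
This norm is of order $\zeta_k(\min\{m,r\})$. The lower bound follows from $\mathbb P\{T>r\}=e^{-r}$, and the upper bound from $Z_{m,k}\le\zeta_k(\min\{m,r\})\max\{1,(1+T)/r\}$.

**Example 5: Worst-case risk.** For $\mathcal R=\operatorname{ess\,sup}$, we have $\kappa=1$ and $\mathcal R(Z_{m,k})=\zeta_k(m)$.

| measure of risk | $\ell$ |
|---|---|
| first- or second-order superquantile, $\alpha\ge1/2$ | $\min\{m,\ell_\alpha\}$ |
| mean plus upper semideviation of order $r$ | $\min\{m,r\}$ |
| essential supremum | $m$ |

Table 1: For standard Gaussian inputs, 1-Lipschitz outputs, and $k\ge2$, the worst-case value of $\mathcal R_k(Y)-E[Y]$ is $\ell/\sqrt{k+\ell}$ up to universal constants.

**Example 6: Entropic risk.** The measure $\mathcal R(W)=\theta^{-1}\log E[e^{\theta W}]$ is not positively homogeneous, but Theorem 4.3(i) applies. It is nondecreasing in $\theta$, and $Z_{\infty,k}\le(1+T)/\sqrt k$. In either setting and in every dimension, we obtain
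$$\mathcal R_k(Y)-E[Y]\le20/\sqrt k\quad\text{for }0<\theta\le\sqrt k/16 .$$

## References

[1] R. Adamczak and P. Wolff. Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. *Probability Theory and Related Fields*, 162:531–586, 2015.

[2] D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[3] W. Banaszczyk. New bounds in some transference theorems in the geometry of numbers. *Mathematische Annalen*, 296:625–635, 1993.

[4] R. P. Boas. *Entire Functions*. Academic Press, 1954.

[5] S. G. Bobkov and F. Götze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *Journal of Functional Analysis*, 163:1–28, 1999.

[6] S. G. Bobkov, F. Götze, and H. Sambale. Higher order concentration of measure. *Communications in Contemporary Mathematics*, 21(3), 2019.

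[7] S. Boucheron, G. Lugosi, and P. Massart. Concentration inequalities using the entropy method. *Annals of Probability*, 31:1583–1614, 2003.

[8] J. W. S. Cassels. *An Introduction to the Geometry of Numbers*. Springer, 1959.

[9] I. Diakonikolas, D. M. Kane, and J. Nelson. Bounded independence fools degree-2 threshold functions. In *Proceedings of FOCS*, 2010.

[10] B. Efron and C. Stein. The jackknife estimate of variance. *Annals of Statistics*, 9:586–596, 1981.

[11] A. Eskenazis and P. Ivanisvili. Sharp growth of the Ornstein–Uhlenbeck operator on Gaussian tail spaces. arXiv:2011.01359, 2020.

[12] B. Grechuk, A. Malandii, R. T. Rockafellar, and S. Uryasev. The risk quadrangle in optimization: An overview with recent results and extensions. arXiv:2603.27370, 2026.

[13] S. Heilman, E. Mossel, and K. Oleszkiewicz. Strong contraction and influences in tail spaces. *Transactions of the American Mathematical Society*, 369:4843–4863, 2017.

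[14] J. D. Jakeman, D. P. Kouri, and J. G. Huerta. Surrogate modeling for efficiently, accurately and conservatively estimating measures of risk. *Reliability Engineering and System Safety*, 221, 2022.

[15] B. Klartag and E. Putterman. Spectral monotonicity under Gaussian convolution. *Annales de la Faculté des Sciences de Toulouse*, 32, 2023.

[16] S. Kusuoka. On law invariant coherent risk measures. *Advances in Mathematical Economics*, 3:83–95, 2001.

[17] D. Lee and B. Kramer. Bi-fidelity conditional value-at-risk estimation by dimensionally decomposed generalized polynomial chaos expansion. arXiv:2204.03133, 2022.

[18] D. S. Lubinsky. A survey of weighted polynomial approximation with exponential weights. *Surveys in Approximation Theory*, 3:1–105, 2007.

[19] H. Pollard. The mean convergence of orthogonal series II. *Transactions of the American Mathematical Society*, 63:355–367, 1948.

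[20] R. T. Rockafellar and J. O. Royset. Measures of residual risk with connections to regression, risk tracking, surrogate models, and ambiguity. *SIAM Journal on Optimization*, 25(2):1179–1208, 2015.

[21] E. M. Stein. *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*. Princeton University Press, 1970.

[22] G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, 4th edition, 1975.

[23] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 6:587–600, 1996.

[24] A counterexample to Mendel–Naor heat smoothing for $1<p<2$. Preprint, arXiv:2612.36345.

[25] Gaussian-rate polynomial approximation for strongly log-concave measures. Preprint, arXiv:2612.44755.

[26] Learning a distribution can be exponentially easier than learning its score. Preprint, arXiv:2612.27425.
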